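\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Ga}{\mathcal{G}^{(a)}}
\newcommand{\Gb}{\mathcal{G}^{(b)}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Number of Nash Equilibria in Parallel Interference Channels with Many Users and Many Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the pure Nash equilibria (NE) of the Rayleigh fading parallel interference channel with $K\ge2$ selfish users and $S\ge2$ channels. For $K=S=2$, Rose, Perlaza and Debbah showed that the power allocation (PA) game has one or three NE with probability one. Let $Q=(2^{\min(K,S)}-1)^{\max(K,S)}$. We prove that the largest number of NE observed with positive probability is within absolute constant factors of $Q$ for all $K$ and $S$, and that it equals $(1+o(1))Q$ as $K\to\infty$, uniformly in $S$. As $K+S\to\infty$, every odd number up to $(1-o(1))Q$ is observed with positive probability. For fixed $K$ and $S\to\infty$, our bounds differ by the factor $1+4/(2^K-2)$. For the channel selection (CS) game with fixed $S$, we prove that the largest number of NE observed with positive probability has exact order $S^KK^{-(S-1)/2}$.

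Keywords: Interference Channel, Nash Equilibrium, Water-Filling, Channel Selection, Number of Equilibria.
\end{abstract}

\section{Introduction}

This article studies $K$ transmitter-receiver pairs, called users, which share $S$ orthogonal channels. Every user treats interference as noise and maximizes its own spectral efficiency. In the power allocation (PA) game a user may divide its power among the channels. In the channel selection (CS) game it must pick one of them. We ask how many pure Nash equilibria (NE) these games can have, since this number measures the selection problem left to a decentralized network.

For the PA game, which goes back to Yu, Ginis and Cioffi \cite{Yu}, most results concern uniqueness. Luo and Pang \cite{Luo} wrote the equilibrium conditions as a linear complementarity problem. Sufficient conditions for a unique NE are given in \cite{Luo,Scutari,Altman}. When all users have the same receiver, the NE is almost surely unique \cite{Mert}. Strong interference is known to produce several NE \cite{Scutari,Popescu}. The closest work to ours is that of Rose, Perlaza and Debbah \cite{Rose}. Following an analysis of the interference relay channel \cite{Belmega}, they proved that for $K=S=2$ there are almost surely one or three NE, and they noted that the general count was open. We know of no published result giving the order of the maximum for general $K$ and $S$.

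For the CS game, the case $K=S=2$ has almost surely one or two NE \cite{Rose}. The single-receiver case is studied in \cite{Perlaza}. Bistritz and Leshem \cite{Bistritz} showed that large networks with $K=S$ and strong interference have many inefficient NE.

Put $Q=(2^{\min(K,S)}-1)^{\max(K,S)}$. Our contributions, for $K,S\ge 2$, are the following.
$(i)$ A PA game with finitely many NE has at most $Q$ of them if $K\ge S$, and at most $(1+\frac{4}{2^K-2})Q$ if $K<S$. For fixed $K$, this is exponentially smaller in $S$ than the bound $(2^S-1)^K$ obtained by counting supports.
$(ii)$ As $K+S\to\infty$, every odd number up to $(1-o(1))Q$ is the number of NE with positive probability. The upper bound is therefore asymptotically attained as $K\to\infty$, whatever the behavior of $S$. For fixed $K$, it is attained only up to the factor in $(i)$.
$(iii)$ The flat symmetric channel with cross gain slightly above one already has at least $(1-o(1))Q$ equilibria.
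$(iv)$ For fixed $S$, the largest number of NE that the CS game has with positive probability is $\Theta(S^KK^{-(S-1)/2})$.

Sec.~\ref{SecModel} gives the channel model and Sec.~\ref{SecGame} defines the games. The PA game is treated in Sec.~\ref{SecPA} and the CS game in Sec.~\ref{SecCS}. Sec.~\ref{SecNum} works out two small cases, and Sec.~\ref{SecConc} concludes.

\section{System Model}\label{SecModel}

Let $\cK=\{1,\dots,K\}$ and $\cS=\{1,\dots,S\}$, with $K,S\ge2$. On channel $s$, receiver $k$ observes
\[
y_k^{(s)}=\sum_{j\in\cK}h_{k,j}^{(s)}x_j^{(s)}+z_k^{(s)} .
\]
The coefficients $h_{k,j}^{(s)}$ are independent standard complex Gaussian variables, drawn once and known to the users. The noise $z_k^{(s)}$ is Gaussian with variance $N_{ks}>0$. Transmitter $k$ has power budget $p_{k,\max}>0$ and sends a Gaussian signal of power $p_{ks}\,p_{k,\max}$ on channel $s$. Define the normalized noise levels and cross gains
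\[
n_{ks}=\frac{N_{ks}}{p_{k,\max}|h_{k,k}^{(s)}|^2},\qquad
a_{kj}^s=\frac{p_{j,\max}|h_{k,j}^{(s)}|^2}{p_{k,\max}|h_{k,k}^{(s)}|^2}\quad(j\ne k).
\]
The spectral efficiency of user $k$ is then
\begin{equation}\label{EqU}
u_k(p)=\sum_{s\in\cS}\log_2\Big(1+\frac{p_{ks}}{I_{ks}(p)}\Big),\qquad
I_{ks}(p)=n_{ks}+\sum_{j\ne k}a_{kj}^sp_{js}.
\end{equation}
For any budgets and noise variances, $(a,n)$ has a positive density on the open positive orthant. Null sets of parameters thus have probability zero, and nonempty open sets have positive probability. No other property of the fading law is used.

\section{Normal-Form Game Formulation}\label{SecGame}

Both games have player set $\cK$ and utilities \eqref{EqU}. Since $u_k$ increases with each $p_{ks}$, we may assume that all budgets are spent. In the PA game $\Ga$, the action set of user $k$ is the simplex $\{p_k\in\mathbb{R}^S_{\ge0}:\sum_sp_{ks}=1\}$. In the CS game $\Gb$, it is the set of vertices of this simplex.

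\begin{definition}[Pure Nash Equilibrium]
A profile $p$ is an NE if $u_k(p)\ge u_k(p_k',p_{-k})$ for every user $k$ and every action $p'_k$ of that user.
\end{definition}

Let $F_{ks}=p_{ks}+I_{ks}(p)$. The function $u_k$ is concave in $p_k$, with partial derivatives $1/(F_{ks}\ln2)$. Hence $p$ is an NE of $\Ga$ if and only if there are water levels $\mu_k$ such that
\begin{equation}\label{EqWF}
F_{ks}\ge\mu_k\ \text{ for all }(k,s),\qquad F_{ks}=\mu_k\ \text{ whenever }p_{ks}>0 .
\end{equation}
This is the complementarity formulation of \cite{Luo}.

A \emph{support} is a set $\sigma\subseteq\cK\times\cS$ such that each $\sigma_k=\{s:(k,s)\in\sigma\}$ is nonempty. We write $d_k=|\sigma_k|$. The support of a profile $p$ is $\{(k,s):p_{ks}>0\}$. A support is \emph{connected} if it is connected as a bipartite graph on all $K$ users and all $S$ channels. An NE with support $\sigma$ solves the square linear system
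\[
(E_\sigma)\qquad F_{ks}=\mu_k\ \ \big((k,s)\in\sigma\big),\qquad\sum_{s\in\sigma_k}p_{ks}=1\ \ (k\in\cK),
\]
in the unknowns $(p_e)_{e\in\sigma}$ and $\mu$, where $p=0$ outside $\sigma$.

\begin{definition}[Regular Equilibrium]
An NE of $\Ga$ with support $\sigma$ is regular if $(E_\sigma)$ is nonsingular and $F_{ks}>\mu_k$ for all $(k,s)\notin\sigma$.
\end{definition}

A regular NE persists, with the same support, under small changes of $(a,n)$. Also, by \eqref{EqWF}, the NE with a given support form a convex set. In a game with finitely many NE, different NE therefore have different supports.

\section{The Power Allocation Game}\label{SecPA}

\subsection{Existence of the NE}

The following facts are standard. Existence is a case of Rosen's theorem \cite{Rosen}, and the parity statement has well-known analogues for finite games \cite{Wilson} and threshold-linear networks \cite{Curto}. We include a proof for completeness.

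\begin{theorem}[Existence and Parity]\label{ThEx}
The game $\Ga$ has an NE. With probability one, all its NE are regular. Whenever all NE are regular, their number is finite and odd, and it is constant in a neighborhood of $(a,n)$.
\end{theorem}

\begin{IEEEproof}
By \eqref{EqWF}, the NE are the fixed points of the map $\mathrm{BR}$ on $\mathbb{R}^{KS}$ whose $k$-th block is the Euclidean projection of $(-I_{ks}(p))_s$ onto the simplex. This map is continuous and bounded. Thus $\mathrm{id}-\mathrm{BR}$ has degree one on a large ball, and it has a zero.

The determinant of $(E_\sigma)$ is a polynomial in $a$ which is nonzero at $a=0$, so it is almost surely nonzero. For $(k,s)\notin\sigma$, the solution does not depend on $n_{ks}$, so it satisfies $F_{ks}=\mu_k$ for only one value of $n_{ks}$. Hence all NE are almost surely regular.

Suppose that all NE are regular. Each support then carries at most one. Near each of them, $\mathrm{id}-\mathrm{BR}$ is affine with an isolated zero, so the local degree is $\pm1$. These degrees add up to one, and the number of NE is odd. All these NE persist under small perturbations. Conversely, take NE of a sequence of games converging to the given one. A subsequence converges to an NE of the given game. By regularity, its terms eventually have the support of that NE, and so they are the persisting equilibria.
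\end{IEEEproof}

\subsection{Multiplicity of the NE}

Let $\ell=\min(K,S)$ and $L=\max(K,S)$, and set
\[
Q=(2^\ell-1)^L,\qquad\delta=2\ell^2e^{-L/21000},\qquad
\beta=\begin{cases}0,&K\ge S,\\ 4/(2^K-2),&K<S.\end{cases}
\]
The constant in $\delta$ has not been optimized, and the bounds involving $\delta$ are informative only for large $L$. Our main result is the following.

\begin{theorem}[Multiplicity of NE in the PA Game]\label{ThMain}
Let $K,S\ge2$.
\begin{enumerate}
\item[$(i)$] If $\Ga$ has finitely many NE, it has at most $(1+\beta)Q$. At most $Q$ of them use every channel.
\item[$(ii)$] Suppose that all $n_{ks}$ are equal and all cross gains equal $c$. Then $\Ga$ has at least $(1-\delta)Q$ regular NE that use every channel. This holds for every $c>1$ if $K\ge S$, and for every $c$ in some interval $(1,c_0)$, with $c_0=c_0(K,S)>1$, if $K<S$.
\item[$(iii)$] Every positive odd integer not exceeding $(1-\delta)Q$ is, with positive probability, the exact number of NE of $\Ga$.
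\end{enumerate}
\end{theorem}

Let $N(K,S)$ be the largest number of NE that $\Ga$ has with positive probability.

\begin{corollary}\label{CorMain}
We have $1-\delta\le N(K,S)/Q\le1+\beta$. In particular, $N(K,S)/Q\to1$ as $K\to\infty$, uniformly in $S\ge2$. Moreover, $N(K,S)/Q$ lies between two positive absolute constants for all $K,S\ge2$.
\end{corollary}

The corollary follows from $(i)$, $(ii)$, Theorem~\ref{ThEx} and the persistence of regular NE. For its last sentence, note that $\beta\le2$, that $N(K,S)\ge1$, and that $\delta\le1/2$ for all but finitely many pairs $(K,S)$.

The condition $c>1$ in $(ii)$ marks an abrupt transition. Two NE $p,p'$ always satisfy $\langle p-p',F(p)-F(p')\rangle\le0$. For $0<c<1$ the matrix $(1-c)\mathrm{Id}+c\one\one^T$ is positive definite, so the NE is unique, as is well known \cite{Luo,Altman}.

The proof of Theorem~\ref{ThMain} has three steps, one for each part. The first bounds the number of NE with unused channels. The second shows that a random support carries an NE of the flat channel. The third deforms that channel so that the NE disappear two at a time.

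\subsubsection{The upper bound}

There are $(2^S-1)^K$ supports, which proves $(i)$ for $K\ge S$. Let $K<S$ and $q=2^K-1$. At most $q^S=Q$ supports use every channel. It remains to count the NE supports that use exactly $r<S$ channels.

At an NE, if user $k$ uses channel $t$ and nobody uses channel $z$, then
\begin{equation}\label{EqIdle}
n_{kt}<F_{kt}=\mu_k\le F_{kz}=n_{kz}.
\end{equation}
We encode the support as a list. Start with $V=\cS$, and repeat the following while $V$ contains a used channel. Let $k$ be the smallest user that uses some channel of $V$. Let $s$ minimize $n_{ks}$ over $V$, with ties broken by index. By \eqref{EqIdle}, channel $s$ is used, so its set of users is a nonempty subset of $\{k,\dots,K\}$. Record $k$ and this subset, and delete $s$ from $V$.

The list has length $r$. Given $n$, it determines the support, because each $s$ can be recomputed from $k$ and $V$. The recorded values of $k$ are nondecreasing, and an entry with value $k$ has $2^{K-k+1}-1\le2^{-(k-1)}q$ possible subsets. Let $r_k$ count the entries with value $k$. The number of lists of length $r$ is at most
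\[
q^r\sum_{r_2,\dots,r_K\ge0}\ \prod_{k=2}^K2^{-(k-1)r_k}
=q^r\prod_{i=1}^{K-1}\frac1{1-2^{-i}}\le4q^r ,
\]
since $\prod_{i\ge1}(1-2^{-i})\ge\frac12(1-\sum_{i\ge2}2^{-i})=\frac14$. The sum over $r<S$ is at most $4q^S/(q-1)=\beta Q$. This proves $(i)$.

\subsubsection{The flat channel}

We work with a slightly larger family, which is needed in the third step. Let $\tau\in\mathbb{R}^S$ be positive with $\sum_s\tau_s=K$, let $\varepsilon>0$, and take
\begin{equation}\label{EqFam}
a^s_{kj}=c=1+\varepsilon,\qquad n_{ks}=n_0-c\tau_s>0 .
\end{equation}
The flat channel is the case $\tau=(K/S)\one$. Let $T_s=\sum_kp_{ks}$ be the load of channel $s$, and put
\[
\eta=\varepsilon/c\in(0,1),\qquad\lambda_s=(T_s-\tau_s)/\eta,\qquad\nu_k=(\mu_k-n_0)/\varepsilon .
\]
Then $F_{ks}-\mu_k=\varepsilon(\lambda_s-\nu_k-p_{ks})$. So $(E_\sigma)$ is equivalent to $p_{ks}=\lambda_s-\nu_k$ on $\sigma$, together with
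\begin{equation}\label{EqPot}
\sum_{s\in\sigma_k}(\lambda_s-\nu_k)=1\quad(k\in\cK),\qquad
\sum_{k:\,s\in\sigma_k}(\lambda_s-\nu_k)=\tau_s+\eta\lambda_s\quad(s\in\cS).
\end{equation}
Positivity of $p$ on $\sigma$ and the inequalities $F_{ks}>\mu_k$ outside $\sigma$ now take the same form. The support $\sigma$ carries a regular NE if \eqref{EqPot} has a unique solution and
\begin{equation}\label{EqSep}
\lambda_s>\nu_k\qquad\text{for all }(k,s)\in\cK\times\cS .
\end{equation}

The first equations in \eqref{EqPot} give, for all $(k,s)$,
\begin{equation}\label{EqElim}
\lambda_s-\nu_k=\frac1{d_k}\Big(1+\sum_{t\in\sigma_k}(\lambda_s-\lambda_t)\Big).
\end{equation}
Define
\[
D_s=\sum_{k:\,s\in\sigma_k}\frac1{d_k},\qquad
W_{st}=\sum_{k:\,s,t\in\sigma_k}\frac1{d_k},\qquad
(\Lambda\lambda)_s=\sum_{t\ne s}W_{st}(\lambda_s-\lambda_t).
\]
The remaining equations become
\begin{equation}\label{EqLap}
(\Lambda-\eta\,\mathrm{Id})\lambda=\tau-D .
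\end{equation}
The right side is orthogonal to $\one$, since $\sum_sD_s=K$. The matrix $\Lambda$ is a weighted graph Laplacian, and its kernel is spanned by $\one$ when $\sigma$ is connected. For connected $\sigma$, the system \eqref{EqPot} is thus also solvable at $\eta=0$, uniquely up to a common shift of $\lambda$ and $\nu$.

Call $\sigma$ \emph{good} if it is connected and \eqref{EqSep} holds for $\eta=0$ and $\tau=(K/S)\one$. Let $g(K,S)$ be the number of good supports.

\begin{lemma}\label{LemGood}
$(a)$ If $(\eta,\tau)$ is close enough to $(0,(K/S)\one)$ and $\eta>0$, every good support carries a regular NE of the game \eqref{EqFam}.
$(b)$ $g(K,S)=g(S,K)$.
$(c)$ If $K\ge S$, at least $(1-\delta)Q$ supports are good and carry a regular NE of the flat channel for every $c>1$.
\end{lemma}

\begin{IEEEproof}
$(a)$ For small $\eta\ge0$, the matrix $\Lambda-\eta\,\mathrm{Id}$ is invertible on $\one^\perp$. The solution of \eqref{EqLap} in $\one^\perp$ is continuous in $(\eta,\tau)$, so \eqref{EqSep} persists. For $\eta>0$ this solution is the only one, because the eigenvalue on $\one$ is $-\eta$. There are finitely many supports, so one neighborhood serves for all.

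$(b)$ Let $(\lambda,\nu)$ solve \eqref{EqPot} for $\eta=0$ and $\tau=(K/S)\one$. Exchange the roles of users and channels, and put $\lambda'_k=-(S/K)\nu_k$ and $\nu'_s=-(S/K)\lambda_s$. Then $\lambda'_k-\nu'_s=(S/K)(\lambda_s-\nu_k)$. Along the support, these numbers sum to $1$ over $k$ and to $S/K$ over $s$. So transposition preserves goodness.

$(c)$ Let $w=\min_{s\ne t}W_{st}$. We first show that it suffices to have
\begin{equation}\label{EqBal}
S\big(\max_sD_s-\min_sD_s\big)<Sw-1 .
\end{equation}
Under \eqref{EqBal}, $w>0$, so $\sigma$ is connected. For $x\perp\one$ we have $x^T\Lambda x\ge w\sum_{s<t}(x_s-x_t)^2=Sw\|x\|^2$, and $Sw>1$. Hence \eqref{EqLap} is solvable for all $\eta\in[0,1)$, uniquely if $\eta>0$. Let $s$ maximize and $s'$ minimize $\lambda$, and put $\omega=\lambda_s-\lambda_{s'}$. Subtracting the corresponding rows of \eqref{EqLap}, with $\tau$ constant, gives
\[
D_{s'}-D_s+\eta\omega=(\Lambda\lambda)_s-(\Lambda\lambda)_{s'}
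\ge w\sum_t\big[(\lambda_s-\lambda_t)+(\lambda_t-\lambda_{s'})\big]=Sw\,\omega .
\]
By \eqref{EqBal}, $\omega<1/S$. Then \eqref{EqElim} yields \eqref{EqSep} for all $\eta\in[0,1)$, as required.

It remains to show that a uniformly random support violates \eqref{EqBal} with probability at most $\delta$. We may assume $K\ge12$, since otherwise $\delta>1$. The sets $\sigma_k$ are independent and uniform among the nonempty subsets of $\cS$. Each of $SD_s$ and $SW_{st}$ is a sum of $K$ independent copies of a variable $Z$ with $0\le Z\le Y:=S/d_1$.

For $SD_s$, symmetry gives $\mathbb{E}Z=1$. For $SW_{st}$, it gives
\[
\mathbb{E}Z=\frac{\mathbb{E}d_1-1}{S-1}\ge\frac13 .
\]
Indeed, this ratio is $1/3$ for $S=2$ and $5/14$ for $S=3$, and for $S\ge4$ it is enough to use $\mathbb{E}d_1\ge S/2$.

By Hoeffding's inequality, a binomial variable with parameters $(S,1/2)$ is below $S/4$ with probability at most $e^{-S/8}$. Conditioning it to be nonzero gives $\Pr(Y>4)\le\frac43e^{-S/8}$. Since $Y\le S$,
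\[
\mathbb{E}\big[Y^2e^{Y/100}\big]\le16e^{0.04}+\tfrac43S^2e^{-0.115S}\le72 .
\]
The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ now gives $\mathbb{E}e^{\theta Z}\le\exp(\theta\,\mathbb{E}Z+36\theta^2)$ for $|\theta|\le1/100$. Take $\theta=\pm1/864$ in Markov's inequality. Each sum deviates from its mean by $K/12$ or more, in a prescribed direction, with probability at most $e^{-K/20736}$.

We apply this to $2S+\binom S2\le2S^2$ events. With probability at least $1-\delta$, we have $|SD_s-K|<K/12$ for all $s$, and $Sw>K/4$. The left side of \eqref{EqBal} is then below $K/6\le K/4-1<Sw-1$.
\end{IEEEproof}

By $(b)$ and $(c)$, we have $g(K,S)\ge(1-\delta)Q$ for all $K,S\ge2$. Connected supports use every channel. Part $(ii)$ of Theorem~\ref{ThMain} therefore follows from $(c)$ when $K\ge S$, and from $(a)$ when $K<S$.

\subsubsection{The intermediate values}

Part $(iii)$ is a consequence of the next lemma.

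\begin{lemma}\label{LemOdd}
Every positive odd integer not exceeding $g(K,S)$ is the number of NE of $\Ga$ with positive probability.
\end{lemma}

We will move the noise levels along a segment. A degeneracy in one component of a disconnected support could affect many NE at once, so the segment is chosen to keep all NE supports connected. We first show that connected supports degenerate one at a time.

When $(E_\sigma)$ is nonsingular, let $p^\sigma(n)$ be its solution, which is an affine function of $n\in\mathbb{R}^{KS}$. For connected $\sigma$ and $e=(k,s)\in\sigma$ with $d_k\ge2$, define the \emph{wall}
\[
H(\sigma,e)=\{n\in\mathbb{R}^{KS}:p^\sigma_e(n)=0\}.
\]

\begin{lemma}\label{LemWall}
For almost every $a$, all systems $(E_\sigma)$ are nonsingular and the walls are pairwise distinct hyperplanes.
\end{lemma}

\begin{IEEEproof}
Nonsingularity was shown in the proof of Theorem~\ref{ThEx}. Call user $k$ \emph{split} if $d_k\ge2$, and let $\sigma^\circ$ be the part of $\sigma$ belonging to split users. It arises from a connected graph by deleting leaves, so it connects all split users and all channels. An unsplit user $j$ sends power $1$ on its channel, and its level equation only determines $\mu_j$. Hence
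\begin{equation}\label{EqAff}
p_e^\sigma(n)=b_0+\sum_{(i,t)\in\sigma^\circ}b_{it}\Big(n_{it}+\sum_{j:\,\sigma_j=\{t\}}a^t_{ij}\Big).
\end{equation}
Here the coefficients $b$ are rational functions of the gains between split users, and these functions are determined by $\sigma^\circ$ and $e$.

No $b_{it}$ vanishes identically. To see this, write $(i,t)=(k_0,s_0)$ and $e=(k_r,s_{r+1})$, where $k_0,\dots,k_r$ are distinct split users, $r\ge0$, and $k_{h-1},k_h$ share a channel $s_h$ for $1\le h\le r$. Set $a^{s_h}_{k_hk_{h-1}}=1$ for these $h$, and set all other gains to zero. The system is then block triangular and nonsingular. For $s\in\sigma_k$ it reads $p_{ks}=(1+\sum_{t'\in\sigma_k}I_{kt'})/d_k-I_{ks}$. At this point, therefore,
\[
b_{it}=\prod_{h=0}^r\Big(\frac1{d_{k_h}}-1_{\{s_h=s_{h+1}\}}\Big)\ne0 .
\]
So, for almost every $a$, each wall is a hyperplane whose normal has support exactly $\sigma^\circ$.

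Suppose that $H(\sigma,e)=H(\sigma',e')$. Then $\sigma$ and $\sigma'$ have the same split part, and the linear parts of $p^\sigma_e$ and $p^\sigma_{e'}$ are proportional. As $n$ varies, $p^\sigma$ takes every real value on $\sigma$ with unit row sums, because $(E_\sigma)$ can be solved for $n$. Hence either $e'=e$, or $e$ and $e'$ are the only two entries of one user. Put $v=0$ in the first case and $v=1$ in the second. Then $H(\sigma',e')=\{p_e^{\sigma'}=v\}$. By \eqref{EqAff}, the difference $p_e^{\sigma'}-p_e^\sigma$ does not depend on $n$, so it must equal $v$.

If $\sigma\ne\sigma'$, some unsplit user $j$ uses a channel $t$ in $\sigma'$ but not in $\sigma$. Choose $i$ with $(i,t)\in\sigma^\circ$. The difference is affine in $a^t_{ij}$, with slope $b_{it}\ne0$, so for almost every $a$ it is neither $0$ nor $1$. Thus $\sigma=\sigma'$. The difference is then $0$, which gives $v=0$ and $e=e'$.
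\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{LemOdd}]
Choose $\tau$ close enough to $(K/S)\one$ for Lemma~\ref{LemGood}$(a)$, and such that $\sum_{s\in V}\tau_s\notin\mathbb{Z}$ for every nonempty proper subset $V$ of $\cS$. Let $\rho>0$ be the least distance from these sums to $\mathbb{Z}$. Put $R=11KS$. Take $\varepsilon>0$ so small that Lemma~\ref{LemGood}$(a)$ applies and $2S(R+2)\varepsilon<\rho$. With $c=1+\varepsilon$, consider the games
\begin{equation}\label{EqBox}
|a^s_{kj}-c|<\varepsilon/K,\qquad n_{ks}=n_0-c\tau_s+\varepsilon m_{ks},\qquad m\in(-R,R)^{KS},
\end{equation}
where $n_0$ is large enough to make all noise levels positive. At every profile,
\begin{equation}\label{EqLev}
F_{ks}=n_0+c(T_s-\tau_s)+\varepsilon(m_{ks}+\xi_{ks}),\qquad|\xi_{ks}|\le2 .
\end{equation}

\emph{All NE of these games have connected support.} At an NE, let $s$ maximize $T_s-\tau_s$. These differences sum to zero, so $T_s\ge\tau_s>0$, and some user $k$ uses $s$. From $F_{ks}\le F_{kt}$ and \eqref{EqLev} we get $(T_s-\tau_s)-(T_t-\tau_t)\le2(R+2)\varepsilon$ for all $t$. Hence $|T_t-\tau_t|<\rho/S$ for all $t$, and
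\begin{equation}\label{EqSums}
\Big|\sum_{t\in V}T_t-\sum_{t\in V}\tau_t\Big|<\rho\qquad(V\subseteq\cS).
\end{equation}
The channel set $V$ of a component of the support is nonempty. Its total load is the number of users in that component, which is an integer. By \eqref{EqSums}, $V=\cS$.

\emph{An endpoint with a single support.} Suppose that $|m_{ks}+10ks|<1/4$ for all $(k,s)$. Assume that an NE has $p_{kt}>0$ and $p_{js}>0$ with $k<j$ and $s<t$. Then $F_{kt}+F_{js}\le F_{ks}+F_{jt}$, and \eqref{EqLev} gives
\[
8\ge m_{kt}+m_{js}-m_{ks}-m_{jt}>10(j-k)(t-s)-1\ge9 ,
\]
which is impossible. Write $C_s=T_1+\dots+T_s$ and $C_0=0$. For each $(k,s)$, the NE thus vanishes on one of the blocks $\{(i,t):i\le k,\,t>s\}$ and $\{(i,t):i>k,\,t\le s\}$. It follows that $\sum_{i\le k,\,t\le s}p_{it}=\min(k,C_s)$. So $p_{ks}$ is the length of $[k-1,k]\cap[C_{s-1},C_s]$. This is the classical north-west corner rule for Monge costs \cite{Hoffman}. All loads are positive, and by \eqref{EqSums} the position of each $C_s$ relative to the integers is fixed by $\tau$. Hence all NE have the same support.

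\emph{The path.} Choose $a$ as in Lemma~\ref{LemWall}, with entries close to $c$, and view the walls as hyperplanes in the variable $m$. Choose $m^0$ close to $0$ and on no wall. By Lemma~\ref{LemGood}$(a)$ and persistence, the resulting game has at least $g(K,S)$ NE. Choose $m^1$ on no wall with $|m^1_{ks}+10ks|<1/4$. Distinct hyperplanes meet in codimension at least two, so $m^1$ can be chosen such that no point of the segment $[m^0,m^1]$ lies on two walls. The segment stays within \eqref{EqBox}.

Whether a connected support $\sigma$ carries an NE is decided by the signs of two kinds of affine functions. The first are the powers $p^\sigma_e$, for $e=(k,s)\in\sigma$. Such a function is identically $1$ if $d_k=1$, and otherwise it vanishes exactly on $H(\sigma,e)$. The second are the slacks $F_{ks}-\mu_k$ at the solution of $(E_\sigma)$, for $e=(k,s)\notin\sigma$. A slack vanishes exactly when that solution also solves $(E_{\sigma\cup\{e\}})$, that is, on $H(\sigma\cup\{e\},e)$.

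Consequently, at points of the segment off the walls, all NE are regular and their number is odd. At $m^1$ this number is one. Crossing $H(\sigma,e)$ affects only the supports $\sigma$ and $\sigma\setminus\{e\}$, so it changes the number by at most two. Every odd value from $1$ to $g(K,S)$ is therefore taken at a game whose NE are all regular. By Theorem~\ref{ThEx}, it is taken on an open set of parameters.
\end{IEEEproof}

This completes the proof of Theorem~\ref{ThMain}.

\section{Channel Selection Game}\label{SecCS}

A profile is an NE of $\Gb$ if and only if each user $k$ selects a channel that minimizes $I_{ks}$. With probability one, $I_{ks}\ne I_{kt}$ for all $k$, all $s\ne t$ and all profiles. We then say that the game has no ties.

\subsection{Existence of the NE}

An NE always exists for $K=S=2$ \cite{Rose}. For $K\ge3$, existence fails with positive probability, because of the familiar cyclic interference pattern (compare \cite{Leshem}). Give users $1,2,3$ unit noise on channels $1,2$ and very large noise elsewhere. Let each of them receive unit cross gain from its cyclic predecessor and very small gains from all other users. Each must then take whichever of channels $1,2$ its predecessor avoids, which is impossible on a cycle of length three. The same holds for nearby parameters.

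\subsection{Multiplicity of the NE}

Let $M$ be the largest multinomial coefficient $K!/(T_1!\cdots T_S!)$ with $\sum_sT_s=K$. For fixed $S$, Stirling's formula gives $M\sim S^{K+S/2}(2\pi K)^{-(S-1)/2}$.

\begin{theorem}[Multiplicity of NE in the CS Game]\label{ThCS}
With positive probability, $\Gb$ has at least $M$ NE. Whenever it has no ties, it has at most
\[
S^{S-2}M+2S^{K+1}e^{-2K/(25S^2)}
\]
NE. Hence, for fixed $S$ and $K\to\infty$, the largest number of NE observed with positive probability is $\Theta(S^KK^{-(S-1)/2})$.
\end{theorem}

The upper bound uses the averaging idea of Lubell's proof of Sperner's theorem \cite{Lubell}. Chains of sets are replaced by $(S-1)$-dimensional families of profiles.

\begin{IEEEproof}
For the lower bound, let $T$ attain $M$, and take $a^s_{kj}=1$ and $n_{ks}=K+1-T_s$. In any profile with load vector $T$, a user has $I_{ks}=K$ on its own channel and $I_{kt}=K+1$ on the others. These $M$ profiles are strict NE, and they persist under small perturbations.

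For the upper bound, say that two profiles $p,p'$ \emph{conflict} if there are channels $s\ne t$ with the following property: in passing from $p$ to $p'$, some user $k$ moves from $s$ to $t$, nobody enters $s$, and nobody leaves $t$. If $p$ is an NE and there are no ties, then
\[
I_{ks}(p')\le I_{ks}(p)<I_{kt}(p)\le I_{kt}(p'),
\]
so $p'$ is not an NE.

Call a load vector \emph{central} if $|T_s-K/S|\le K/(5S)$ for all $s$. By Hoeffding's inequality, at most $2Se^{-2K/(25S^2)}S^K$ profiles have a non-central load vector. Call two load vectors equivalent if the coordinates of their difference are all congruent to one another modulo $S$. There are $S^{S-1}$ residue vectors with sum $K$ modulo $S$, and the $S$ constant vectors act freely on them by addition. So there are at most $S^{S-2}$ classes. It suffices to show that the central load vectors of one class account for at most $M$ NE.

Fix a central vector $T^0$ of the class and a profile with these loads. Every channel $s$ holds at least $4K/(5S)$ users. Among them, choose disjoint ordered queues $U_{st}$, for $t\ne s$, each of length $\lfloor4K/(5S^2)\rfloor$. For a central vector $T$ of the class, put
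\[
f_{st}(T)=\frac{(T_t-T^0_t)-(T_s-T^0_s)}{S}=-f_{ts}(T).
\]
This is an integer of absolute value at most $4K/(5S^2)$. Define a profile $p(T)$ by moving the first $f_{st}(T)$ users of $U_{st}$ to channel $t$, whenever $f_{st}(T)>0$. Since $\sum_sf_{st}(T)=T_t-T_t^0$, its load vector is $T$.

Take two different such vectors $T,T'$, and let $\Delta=T'-T$. If $\Delta_t\ge\Delta_s$, then in passing from $p(T)$ to $p(T')$ exactly $(\Delta_t-\Delta_s)/S$ users move from $s$ to $t$, and none from $t$ to $s$. Choose $s$ minimizing and $t$ maximizing $\Delta$. As $\Delta\ne0$ has sum zero, $\Delta_t>\Delta_s$. Hence $p(T)$ and $p(T')$ conflict.

Now relabel the users by a uniformly random permutation. Conflicts are preserved, so at most one of the relabeled profiles is an NE. The relabeled $p(T)$ is uniform among the profiles with load vector $T$, of which there are at most $M$. If $A_T$ of them are NE, taking expectations gives $\sum_TA_T/M\le1$, where $T$ runs over the central vectors of the class.
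\end{IEEEproof}

\section{Numerical Results}\label{SecNum}

Lemma~\ref{LemOdd} is useful even when $\delta>1$, because good supports can be listed directly. For $K=S=3$, the following matrices are the solutions $p_{ks}=\lambda_s-\nu_k$ of \eqref{EqPot} on their supports, at $\eta=0$ and $\tau=\one$:
\[
\frac13\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix},\quad
\frac14\begin{pmatrix}0&2&2\\2&1&1\\2&1&1\end{pmatrix},\quad
\frac15\begin{pmatrix}0&3&2\\3&0&2\\2&2&1\end{pmatrix},\quad
\frac12\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.
\]
At the zero entries of the last three, $\lambda_s-\nu_k$ equals $3/4$, $3/5$ and $1/2$, respectively. All four supports are therefore good. Permuting rows and columns gives $1+9+18+6=34$ good supports. So each of $1,3,\dots,33$ occurs with positive probability as the number of NE of the $3\times3$ PA game.

For the CS game with $K=S=4$, Theorem~\ref{ThCS} gives at least $24$ NE near the equal-gain channel. This exceeds the value $22$ of the bound stated for a single receiver in Proposition~6 of the arXiv version of \cite{Perlaza}, which we have not used.

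\section{Conclusions}\label{SecConc}

For all $K,S\ge2$, the largest number of NE that the PA game has with positive probability is of order $(2^{\min(K,S)}-1)^{\max(K,S)}$. This expression is asymptotically exact as the number of users grows, and in that limit all but a vanishing fraction of the odd numbers below it occur. For the CS game with a fixed number of channels, the corresponding maximum is of order $S^KK^{-(S-1)/2}$.

Two constants are not determined here. In the PA game with $K$ fixed and $S\to\infty$, we show only that the limit points of $N(K,S)/Q$ lie in $[1,1+4/(2^K-2)]$. The gap comes entirely from NE that leave a channel unused. In the CS game with $S\ge3$, our bounds differ asymptotically by the factor $S^{S-2}$. Finally, the results describe which counts have positive probability, and they do not estimate how likely each count is.

\end{document}
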